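# High-Order Spectral Moments of Random Geometric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the expected number of closed walks of length $k$ in a random geometric graph (RGG) with $n$ nodes, radius $r$ and mean degree $D\to\infty$ on a torus of fixed dimension $d$. The length may grow, subject to $kr<1$ and $k^2=o(n)$. The fixed-order formula of Preciado and Jadbabaie remains asymptotically exact if and only if $k=o(D^{2/3})$ for $d=1$, $k\log k=o(D)$ for $d=2$, and $k=o(D)$ for $d\ge3$. We find the correction factor at each of these scales. For $d\ge3$ it is valid below a critical value of $k/D$, above which the correction grows exponentially. We also determine the growth rate for $k$ of order $D$ or larger, and the limit of the normalized spectral radius in the connectivity regime.

## I. Introduction

Whether a small infection disappears from a network depends on the largest eigenvalue of its adjacency matrix, as shown by Wang et al. in [2] and by Ganesh et al. in [3]. A classical way to reach this eigenvalue is to count long closed walks. In [1, Theorem 1], Preciado and Jadbabaie expressed the expected number of closed walks of length $k$ in a one-dimensional RGG as $(nr)^{k-1}$ times the volume of a polytope. Their expression accounts for the walks with distinct nodes, which dominate when $k$ is fixed and $D\to\infty$.

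In [4], Bordenave expanded the moments over all patterns of repeated nodes and identified the two leading terms at high density, again for fixed $k$. Méliot [5] organized such expansions by reduced circuits and pointed out the difficulty of bounding them. More recently, Hirsch, Nam and Otto [6] proved central limit theorems for linear eigenvalue statistics at constant mean degree. High-density expansions and spectral tails were studied by nonrigorous methods in [7], [8]. We know of no sharp estimate for these moments when $k$ grows with $D$.

In this paper, we obtain such estimates for fixed $d$, with $D\to\infty$, $kr<1$ and $k^2=o(n)$. Let $R_k$ be the ratio of the true expectation to the fixed-order formula. We prove that $R_k\to1$ if and only if $\kappa\to0$, where $\kappa$ is defined in the following table.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\kappa$ | $k^{3/2}/D$ | $k\log k/D$ | $k/D$ |
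| $\kappa\to\tau<\infty$ | $R_k\to\mathbb E e^{2\sqrt3\tau\mathcal B}$ | $R_k\to e^{2\tau}$ | $R_k\to e^{g_\infty\tau}$ if $\tau<t_d$ |
| $\kappa\to\infty$, $k=o(D)$ | $\log R_k\sim\kappa^2/2$ | $\log R_k\sim2\kappa$ | does not occur |

Here $\mathcal B$ is the area under a normalized Brownian excursion, and the constants $g_\infty$ and $t_d$ are defined in Section II. When $k/D\to t\in(0,\infty)$, we give a variational formula for $\lim D^{-1}\log R_k$, which is positive exactly when $t>t_d$.

Several of our tools come from elsewhere. The expansion and its reduction follow [4], [5]. Replacing a fixed time by an exponential one is standard for intersection local times [9]. Balancing a local eigenvalue against its probability is familiar from the parabolic Anderson model [10], and Poisson entropy plays a similar role for the chromatic number of RGGs [11]. The transition at $t_d$ resembles the collapse of self-attracting lattice walks [12], [13]. The main new estimate is Lemma 3, which is uniform in the number of repetitions.

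Section II introduces the model and two estimates for local eigenvalues. Section III contains the results on closed walks. In Section IV, we determine the spectral radius in the connectivity regime and return to the epidemic problem.

## II. Random Geometric Graphs and Epidemics

### A. The Graph Model

Place $n$ independent uniform nodes on the unit torus $\mathbb T^d$, and join two nodes when their Euclidean distance is at most $r$. Let $A$ be the adjacency matrix, $\lambda_{\max}$ its largest eigenvalue, and $m_k=n^{-1}\operatorname{tr}A^k$. Thus $\mathbb E[m_k]$ is the expected number of closed walks of length $k$ from a given node. Put $D=nV^{(d)}r^d$, where $V^{(d)}$ is the volume of the unit ball. All our results on moments assume that

$$d\text{ is fixed},\qquad D\to\infty,\qquad k\ge2,\qquad kr<1,\qquad k^2=o(n).\tag{1}$$

When $D$ is of order $\log n$, this allows every $2\le k\le n^a$ with fixed $a<\min(1/2,1/d)$. Constants $C$ may change from line to line, and depend only on $d$ and their subscripts.

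We rescale space so that the connection ball $B$ has volume one, and call its radius $\rho$. The nodes then have density $D$. Let $p_1=\mathbf 1_B$, let $p_i$ be its $i$-fold convolution, and set

$$q_i=p_i(0),\qquad g_k=\sum_{i=2}^kq_i .$$

By the local limit theorem for bounded densities [14, Section 19], the diffusively rescaled $p_i$ converge to a Gaussian density, uniformly and in $L^1$. In particular,

$$\|p_i\|_\infty\sim q_i\sim\Big(\frac{d+2}{2\pi\rho^2i}\Big)^{d/2}.\tag{2}$$

The right side is $\sqrt{6/(\pi i)}$ for $d=1$ and $2/i$ for $d=2$. For $d\ge3$, the sum $g_\infty$ is finite.

The polytope of [1] has volume $2^{k-1}q_k$, so the formula obtained there reads $D^{k-1}q_k$. In every dimension we define

$$R_k=\frac{\mathbb E[m_k]}{D^{k-1}q_k}.$$

### B. The Epidemic Condition

Consider the model of [2] with infection rate $\beta$ and recovery rate $\delta$. Its linearization at the disease-free state has matrix $(1-\delta)I+\beta A$. That state is therefore locally stable if

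$$\lambda_{\max}<\delta/\beta.\tag{3}$$

### C. Eigenvalues Created by Dense Regions

A *profile* is a bounded measurable function $f\ge1$ on $\mathbb R^d$ that equals one outside a bounded set. For a nonzero, bounded, compactly supported $w\ge0$, put

$$\mathcal H(f)=\int(f\log f-f+1),\qquad \mathcal E(f,w)=\frac{\iint\mathbf 1_B(x-y)w(x)w(y)\,dx\,dy}{\int w^2/f}.$$

For $s,t\ge0$, define

$$\Lambda(s)=\sup\{\mathcal E(f,w):\mathcal H(f)\le s\},\qquad \Phi(t)=\sup_{s\ge0}\{t\log\Lambda(s)-s\},$$

and let $t_d=\sup\{t:\Phi(t)=0\}$. The function $\Lambda$ is nondecreasing with $\Lambda(0)=1$. Hence $\Phi$ is nonnegative, nondecreasing and convex. We need three further facts.

First, the inequality $2w(x)w(y)\le w(x)^2f(y)/f(x)+w(y)^2f(x)/f(y)$ gives $\mathcal E(f,w)\le\sup_x\int_{x+B}f$. Since $yf\le f\log f-f+e^y$, we obtain for every $y,t>0$

$$\Lambda(s)\le\frac{s+e^y}{y},\qquad \Phi(t)\le t\log\frac{t}{ey}+e^y.\tag{4}$$

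So $\Phi$ is finite, and continuous on $(0,\infty)$.

Second, let $a\ge1$, and let $\mathcal E_a$ be defined like $\mathcal E$ with $a^{1/d}B$ in place of $B$. The substitution $x\mapsto a^{1/d}x$ gives

$$\mathcal E(f,w)\le\mathcal E_a(f,w)\le a\Lambda(\mathcal H(f)/a).\tag{5}$$

Thus $\Lambda(as)\le a\Lambda(s)$, and $\Lambda$ is continuous on $(0,\infty)$.

Third, take $w(x)=\varphi(x/\xi)$ with a fixed smooth $\varphi\ge0$ supported in the unit cube. Then $\mathcal E(1,w)\ge1-C\xi^{-2}$. Taking $f=1+(C+2)\xi^{-2}$ on the support of $w$ gives

$$\Lambda(C\xi^{d-4})\ge1+\xi^{-2}\quad\text{for all large }\xi.\tag{6}$$

Consequently $t_d<\infty$ and $t_1=0$. Also, $\Lambda(s)>1$ for all $s>0$ when $d\le3$.

In the next two lemmas the nodes form a Poisson process of intensity $D\ge1$. We write $\lambda(Q)$ for the spectral radius of the graph induced in a region $Q$.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there is a cube $Q$, independent of $D$, with the following properties.*

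*(a) If $\Omega$ is a cube of volume $V\ge1$, or a cubic torus of sufficiently large volume $V$, then $\lambda(\Omega)\le(1+\varepsilon)\max\lambda(Q')$. The maximum is over a deterministic family of at most $C_\varepsilon V$ translates of $Q$.*

*(b) There is a random variable $S\ge0$ such that $\lambda(Q)\le(1+\varepsilon)D\Lambda(S)$ and $\mathbb Ee^{(1-\varepsilon)DS}\le C_\varepsilon$.*

*Proof.* (a) Choose an integer $N>d$ with $(1-d/N)^{-1}\le1+\varepsilon$. Take a grid of mesh $\rho'\in[\rho,2\rho]$, with $N\rho'$ dividing the side length in the case of a torus. There are $N^d$ shifted ways to group the grid into blocks of side $N\rho'$, and each edge is cut by at most a fraction $d/N$ of them.

Let $\psi\ge0$ be a unit leading eigenvector. For some grouping, the uncut edges contribute at least $(1-d/N)\lambda(\Omega)$ to $\psi^TA\psi$. One of its blocks therefore has at least this spectral radius. Take $Q$ of side $2N\rho$.

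(b) Let $(1+\eta)^d=1+\varepsilon$. Divide $Q$ into congruent cells of volume $v$ and diameter at most $\eta\rho/2$, and let $N_c$ be the number of nodes in cell $c$. Set $f=\max(1,N_c/(Dv))$ on $c$, $f=1$ outside $Q$, and $S=\mathcal H(f)$. Then $DS$ is a sum of $C_\varepsilon$ independent variables. By the Poisson Chernoff bound, each exceeds $y$ with probability at most $e^{-y}$. This gives the exponential moment.

The adjacency matrix is entrywise at most the matrix that joins two nodes, equal or not, whenever their cells are within distance $\rho$. The latter has a nonnegative leading eigenvector with a constant value $u_c$ on each occupied cell. Put $w=u_cN_c/(Dv)$ on these cells and $w=0$ elsewhere. The Rayleigh quotient of this eigenvector is at most $D\mathcal E_{1+\varepsilon}(f,w)$, and (5) finishes the proof. ∎

**Lemma 2.** *Let $Q$ be a cube with $|Q|\ge1$. Suppose that $1\le f\le M$ and $0\le w\le M$, that $f-1$ and $w$ vanish outside $Q$, and that $\int w^2\ge|Q|/M$. For $D\ge C_M$,*

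$$\mathbb P\Big(\frac{\lambda(Q)}D\ge\mathcal E(f,w)-\frac{C_M}{\sqrt{D|Q|}}\Big)\ge\frac12\exp\Big(-D\mathcal H(f)-C_M\sqrt{D\mathcal H(f)}\Big).$$

*Proof.* Change the intensity to $Df$, and put $u=w/f$. Consider the following sums over nodes:

$$X=\sum_{x\ne y}\mathbf 1_B(x-y)u(x)u(y),\qquad Y=\sum_xu(x)^2.$$

We have $\mathbb EX/\mathbb EY=D\mathcal E(f,w)\le DM$ and $\mathbb EY\ge D|Q|/M^2$. The variances of $X$ and $Y$ are at most $C_MD^3|Q|$ and $C_MD|Q|$.

The log-likelihood ratio $\sum_x\log f(x)-D\int(f-1)$ has mean $D\mathcal H(f)$ and variance $D\int f\log^2f\le C_MD\mathcal H(f)$. By Chebyshev's inequality, all three variables lie within three standard deviations of their means with probability at least $2/3$. Use $\lambda(Q)\ge X/Y$ on this event, and change the measure back. ∎

## III. Spectral Moments of Growing Order

### A. Closed Walks with Repeated Nodes

Closed walks of length two or three have distinct nodes. For length four, one or both pairs of opposite nodes may coincide, which gives $\mathbb E[m_4]=(1+O(1/n))(q_4D^3+2D^2+D)$. We now extend this count to any length.

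A *pattern* is a partition $\pi$ of $\mathbb Z_k$ in which consecutive positions belong to different blocks. Its *excess* is $j=k-|\pi|$. Assign a point of $\mathbb R^d$ to each block, with one block fixed at the origin. Let $\operatorname{Vol}(\pi)$ be the volume of the assignments in which consecutive positions differ by an element of $B$. Let $a_j$ be the total volume of the patterns of excess $j$, so that $a_0=q_k$.

Since $kr<1$, no cycle of a walk winds around the torus. Hence

$$\mathbb E[m_k]=\sum_ja_jD^{k-1-j}\prod_{i=1}^{k-1-j}\Big(1-\frac in\Big).$$

Each product lies in $[1-k^2/n,1]$. Under (1), therefore,

$$\mathbb E[m_k]\sim Z_k(D):=\sum_ja_jD^{k-1-j},\qquad R_k\sim\sum_jT_j,\quad T_j:=\frac{a_j}{q_kD^j}.\tag{7}$$

For Poisson nodes in $\mathbb R^d$, the Mecke formula shows that $D|Q|Z_k$ is the expected number of closed walks starting in $Q$. Also, inserting a singleton into a pattern multiplies its volume by at least $\min_Bp_2>0$. These two observations give

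$$D|Q|Z_k\ge\mathbb E\lambda(Q)^k\quad(k\text{ even}),\qquad Z_{k+1}\ge DZ_k/C.\tag{8}$$

The second inequality transfers our lower bounds from even to odd $k$.

Call a position *marked* if its block is not a singleton. A pattern of excess $j\ge1$ with $b$ nonsingleton blocks has $m=j+b\le2j$ marked positions. Read them cyclically from a chosen one, numbering their blocks in order of first appearance. We obtain a word $\sigma=(\sigma_1,\dots,\sigma_m)$, called a *shape*, in which each of the letters $1,\dots,b$ occurs at least twice. If $b=j$, every letter occurs exactly twice and we call $\sigma$ a *pairing*.

Let $\mathbf k=(k_1,\dots,k_m)$ be the successive gaps between marked positions. They are positive and sum to $k$. Integrating out the unmarked positions shows that $\operatorname{Vol}(\pi)$ equals

$$I(\sigma,\mathbf k)=\int\prod_{i=1}^mp_{k_i}(x_{\sigma_i}-x_{\sigma_{i+1}})\,dx_2\cdots dx_b,\qquad x_1=0,\quad\sigma_{m+1}=\sigma_1.$$

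We set $I=0$ if $k_i=1$ and $\sigma_i=\sigma_{i+1}$ for some $i$, since no pattern has these data.

Let $\omega(\mathbf k)$ be any weight whose values on the $m$ cyclic shifts of $\mathbf k$ sum to one. Counting patterns together with a chosen marked position gives

$$a_j=\sum_\sigma a(\sigma),\qquad a(\sigma)=k\sum_{\mathbf k}\omega(\mathbf k)I(\sigma,\mathbf k).\tag{9}$$

Unless stated otherwise, we put a longest gap last. That is, $\omega=0$ if $k_m$ is not maximal, and otherwise $1/\omega$ is the number of maximal gaps.

For $0<\theta\le1$, define

$$G=\sum_{i\ge1}e^{-\theta i}p_i,\qquad J(\sigma)=\int\prod_{i=1}^{m-1}G(x_{\sigma_i}-x_{\sigma_{i+1}})\,dx_2\cdots dx_b .$$

As $k_m\ge k/(2j)$, we have $\|p_{k_m}\|_\infty\le Cj^{d/2}q_k$. Insert the factor $e^{\theta(k-k_1-\dots-k_{m-1})}\ge1$ in (9), and sum freely over $k_1,\dots,k_{m-1}$. This yields

$$a(\sigma)/q_k\le Ckj^{d/2}e^{\theta k}J(\sigma).\tag{10}$$

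A *loop* of $\sigma$ is an index $i<m$ with $\sigma_i=\sigma_{i+1}$. Loops and other repetitions will carry different weights $h$ and $\gamma$, given by

$$(h,\gamma)=\begin{cases}(\theta^{-1/2},\,\theta^{-1/2}),&d=1,\\(\log(e/\theta),\,1),&d=2,\\(1,\,\theta^{1/6}),&d\ge3.\end{cases}$$

By (2), $\|G\|_\infty\le Ch$.

**Lemma 3.** *Let $1\le j<k$ and $\theta=j/k$. A shape with excess $j$, $b$ letters and $\ell$ loops satisfies*

$$\frac{a(\sigma)}{q_k}\le Cj^{1+d/2}\Big(\frac{ek}j\Big)^j\|G\|_\infty^\ell\,(C\gamma)^{j-\ell}\,\theta^{(j-b)/2}.\tag{11}$$

*Moreover,*

$$T_j\le\Big[\frac{Ck}D\Big(\frac hj+\gamma\Big)\Big]^j,\tag{12}$$

*and the shapes that are not pairings contribute at most $\theta^{1/2}$ times the right side of (12).*

*Proof.* We first show that, for integers $\mu\ge2$ and $1\le\nu\le2\mu$,

$$\|G\|_\nu^\nu\le\theta^{-\mu/2}(C\gamma)^{\nu-1}.\tag{13}$$

If $\nu=1$ or $d=1$, this follows from $\|G\|_1\le1/\theta$ and $\|G\|_\infty\le Ch$. In the other cases, we use $\|p_i\|_\nu\le Ci^{-d(1-1/\nu)/2}$ and Minkowski's inequality.

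For $d=2$, they give $\|G\|_\nu^\nu\le C/\theta$ when $\nu\le4$. Since $h\le C\theta^{-1/4}$, it follows that $\|G\|_\nu^\nu\le C^\nu\theta^{-\nu/4}$ when $\nu>4$. Both bounds imply (13).

For $d\ge3$, they give $\|G\|_2^2\le C\theta^{-1/2}$. Hence $\|G\|_\nu^\nu\le C^\nu\theta^{-1/2}$ for $\nu\ge2$. This implies (13), because $\mu/2-(\nu-1)/6\ge(\mu+1)/6\ge1/2$.

Now let $\mu_v$ be the number of occurrences of the letter $v$. Let $\nu_v$ be the number of factors of $J(\sigma)$ that join $v$ to a smaller letter. For $v\ge2$, the first occurrence of $v$ follows a smaller letter, so $1\le\nu_v\le2\mu_v$. Furthermore,

$$\sum_{v\ge2}(\nu_v-1)=j-\ell,\qquad\sum_{v\ge2}\mu_v\le j+b-2 .$$

Integrate $x_b,x_{b-1},\dots,x_2$ in this order, applying Hölder's inequality each time. By (13),

$$J(\sigma)\le\|G\|_\infty^\ell\prod_{v\ge2}\|G\|_{\nu_v}^{\nu_v}\le\|G\|_\infty^\ell(C\gamma)^{j-\ell}\theta^{1-(j+b)/2}.$$

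Substituting this in (10) proves (11).

Each position of a shape is a first occurrence, a copy of its predecessor, or another repetition. There are $j-\ell$ positions of the last kind, each with at most $j$ possible letters. So at most $C^jj^{j-\ell}$ shapes have $\ell$ loops. Summing (11) and using $\sum_\ell(h/j)^\ell\gamma^{j-\ell}\le(h/j+\gamma)^j$ proves the remaining claims. ∎

In every dimension, (12) gives $T_j\le(C\kappa)^j$. Thus $R_k\to1$ when $\kappa\to0$. In the proofs below we may therefore assume that $\kappa$ is bounded away from zero, which forces $k\to\infty$.

### B. Moments of Order at Least the Mean Degree

**Theorem 1.** *Assume (1).*

*(a) If $k/D\to t\in(0,\infty)$, then $D^{-1}\log R_k\to\Phi(t)$.*

*(b) If $k/D\to\infty$, then $\mathbb E[m_k]^{1/k}\sim k/(e\log(k/D))$.*

*(c) We have $t_1=0$, and $0<t_d<\infty$ for $d\ge2$.*

*Proof.* We work with $Z_k(D)$, for which the argument needs only $D\to\infty$. Let $U$ be the ball of radius $\rho/2$ about the origin, and let $\Omega$ be the concentric cube of side $2k\rho$. Closed walks of length $k$ from $U$ stay in $\Omega$. The nodes of $U$ form a clique, so there are at most $\lambda(\Omega)+1$ of them. A nonzero spectral radius is at least one, and hence $2^{-d}DZ_k\le2\,\mathbb E\lambda(\Omega)^{k+1}$.

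Put $D_\varepsilon=(1-\varepsilon)D$. By the definition of $\Phi$,

$$(k+1)\log\Lambda(S)\le D_\varepsilon S+D_\varepsilon\Phi((k+1)/D_\varepsilon).$$

Lemma 1 now gives

$$Z_k\le C_\varepsilon k^d(1+\varepsilon)^{2k+2}D^k\exp\big(D_\varepsilon\Phi((k+1)/D_\varepsilon)\big).\tag{14}$$

(a) The upper bound follows from (14) and the continuity of $\Phi$, on letting $\varepsilon\to0$. For fixed $f$ and $w$, Lemma 2 and (8) give

$$\liminf D^{-1}\log(Z_k/D^k)\ge t\log\mathcal E(f,w)-\mathcal H(f).$$

The supremum of the right side is $\Phi(t)$. The factor $q_k/D$ is negligible on this scale.

(b) Taking $y=\log t-\log\log t$ in (4) gives $\Phi(t)\le t\log(t/(e\log t))+o(t)$ as $t\to\infty$. With (14), this proves the upper bound.

For the lower bound, put $N=\lceil k/\log(k/D)\rceil$ and $\mu=2^{-d}D$. The ball $U$ contains exactly $N$ nodes with probability at least $e^{-\mu}(\mu/N)^N=e^{-(1+o(1))k}$. In that case $\lambda(U)=N-1$, and we apply (8).

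(c) By (6), it remains to prove $t_d>0$ for $d\ge2$. If $k/D\to t$, then (12) gives

$$T_j\le\frac{(Ct\log k)^j}{j!}+(Ct)^j .$$

For small $t$, the sum of these terms is bounded by a power of $k$. Hence $\Phi(t)=0$ by (a). ∎

### C. Moments of One-Dimensional RGGs

We use Kac's moment formula and two published facts about Brownian local time.

- If $L$ is the total local time of a standard Brownian bridge, then $\int L^2$ has the law of $2\mathcal B$. This follows from the theorems of Vervaat [15] and Jeulin [16]; see also [17].
- If $L_t$ is the local time of Brownian motion up to time $t$, then $y^{-2}\log\mathbb P(\int L_1^2>y)\to-3/2$ as $y\to\infty$ [18], [9, Chapter 4].

**Theorem 2.** *Let $d=1$, assume (1), and put $\kappa=k^{3/2}/D$.*

*(a) If $\kappa\to\tau\in[0,\infty)$, then $R_k\to\mathbb E\exp(2\sqrt3\,\tau\mathcal B)$.*

*(b) If $\kappa\to\infty$ and $k=o(D)$, then $\log R_k\sim k^3/(2D^2)$.*

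*Proof.* In this dimension, (12) reads

$$T_j\le(C\kappa/\sqrt j)^j.\tag{15}$$

(a) By dominated convergence, it suffices to show that for fixed $j\ge1$ and $k\to\infty$,

$$T_j\sim(2\sqrt3\,\kappa)^j\,\mathbb E\mathcal B^j/j!.\tag{16}$$

By Lemma 3, the patterns with $b<j$ contribute $o(\kappa^j)$. For the remaining patterns we use (9) with $\omega=1/(2j)$. Put $z_i=k_i/k$. Let $\hat I(\sigma,z)$ be the integral $I$ with each $p_{k_i}$ replaced by the centered Gaussian density of variance $z_i$.

The factors of $I$ are the edges of a connected multigraph on the $j$ letters. Choose a spanning tree, and estimate its edges in $L^1$ and the other $j+1$ edges in $L^\infty$. This bounds $(k/12)^{(j+1)/2}I$ by $C_j\prod_iz_i^{-1/2}$.

Replace the factors by Gaussians one at a time, using the same norms. The local limit theorem gives $(k/12)^{(j+1)/2}I-\hat I\to0$, uniformly on $\{\min z_i\ge\eta\}$. By the preceding bound, the rest of the simplex contributes $O_j(\sqrt\eta)$ to the Riemann sum. Therefore $T_j\sim(2\sqrt3\kappa)^jM_j$, where

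$$M_j=\frac{\sqrt{2\pi}}{2j}\sum_{\text{pairings }\sigma}\ \int_{z_i>0,\ \sum z_i=1}\hat I(\sigma,z)\,dz_1\cdots dz_{2j-1}.$$

Next, expand $\mathbb E(\int L^2)^j$ by Kac's formula, as a sum over the orders in which the bridge visits $2j$ points. Each pairing arises $2^jj!$ times, and the conditioning supplies the factor $\sqrt{2\pi}$. Integration over a common translation of the points merges the first and last Gaussian factors into one, of variance $z_{2j}$. Integration over the first visiting time then supplies a factor $z_{2j}$.

Since $\sum_\sigma\hat I(\sigma,z)$ is invariant under cyclic shifts of $z$, this last factor may be replaced by $1/(2j)$. Thus $\mathbb E(2\mathcal B)^j=2^jj!M_j$, which proves (16).

(b) *Upper bound.* By (15), the terms with $j\le\kappa$ sum to $e^{o(\kappa^2)}$. For a large constant $M$, those with $j\ge M\kappa^2$ sum to at most one. For the remaining $j$, we use (10) with $\theta=3j/(2k)$. This tends to zero uniformly, because $\kappa^2=o(k)$.

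Let $\alpha>0$ solve $\int_Be^{\alpha x}dx=e^\theta$, and put $K=e^{\alpha/2}\sum_ie^{-\theta i}\|p_i\|_\infty$. Then $\alpha\sim\sqrt{24\theta}$ and $K\sim\sqrt{6/\theta}$. We claim that

$$G(x)\le Ke^{-\alpha|x|}.\tag{17}$$

Indeed, $F(x)=G(x)-Ke^{-\alpha x}$ is bounded above, is nonpositive for $x\le1/2$, and satisfies $F=e^{-\theta}p_1*F$ for $x>1/2$. Hence $\sup F^+\le e^{-\theta}\sup F^+$, so $F\le0$. Symmetry gives (17).

Let $P_b$ be the sum of $J(\sigma)$ over pairings with $b$ letters, computed with $e^{-|x|}$ in place of $G$. This kernel is the Green function of Brownian motion killed at an independent exponential time $\zeta$ of mean two. Kac's formula and Brownian scaling give

$$2^{b+1}b!\,P_b=\mathbb E\Big(\int L_\zeta^2\Big)^b=2^{3b/2}\,\Gamma(1+3b/2)\,\mathbb E\Big(\int L_1^2\Big)^b .$$

The tail estimate above bounds the last expectation by $((1+o(1))b/(3e))^{b/2}$ as $b\to\infty$. By Stirling's formula, $P_b\le C_\varepsilon(c_\varepsilon b)^b$ for all $b$, where $c_\varepsilon=3(1+\varepsilon)/(2e)$.

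Given a shape with $b$ letters, keep only the first two occurrences of each letter. At most $\binom{2j}{j-b}j^{j-b}$ shapes of excess $j$ produce the same pairing. By the triangle inequality, the deletions cannot increase $\sum_{i<m}|x_{\sigma_i}-x_{\sigma_{i+1}}|$. So (17) gives

$$\sum_\sigma J(\sigma)\le\sum_{b=1}^j\binom{2j}{j-b}j^{j-b}K^{j+b-1}\alpha^{1-b}P_b\le C_\varepsilon\frac\alpha K\Big(\frac{c_\varepsilon jK^2}\alpha\Big)^j\Big(1+\frac\alpha{c_\varepsilon K}\Big)^{2j}.$$

Here $\alpha/K\sim2\theta$ and $K^2/\alpha\sim\sqrt{3/2}\,\theta^{-3/2}$. Substitution in (10) yields, eventually and uniformly in the remaining $j$,

$$T_j\le\big((1+2\varepsilon)\kappa\sqrt{e/j}\big)^j\le\exp\big((1+2\varepsilon)^2\kappa^2/2\big).$$

There are at most $M\kappa^2$ such terms, and $\varepsilon$ is arbitrary.

*Lower bound.* Fix a smooth, compactly supported $\varphi\ge0$ with $\int\varphi^2=1$. Put $\xi=D/k\to\infty$, $w(x)=\varphi(x/\xi)$ and $f=1+w^2/\xi^2$. Taylor expansion gives

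$$\mathcal E(f,w)=1+\xi^{-2}\Big(\int\varphi^4-\frac1{24}\int\varphi'^2+o(1)\Big),\qquad\mathcal H(f)\sim\frac{\xi^{-3}}2\int\varphi^4 .$$

Apply Lemma 2 on an interval $Q$ of length proportional to $\xi$. We have $k\xi^{-2}=D\xi^{-3}=\kappa^2$. The error $(D|Q|)^{-1/2}$ is $O(\xi^{-2}/\kappa)$, and $|Q|q_k=O(1/\kappa)$. Hence (8) gives

$$\liminf\frac{\log R_k}{\kappa^2}\ge\frac12\int\varphi^4-\frac1{24}\int\varphi'^2 .$$

Let $\varphi$ tend in $H^1$ to $\sqrt3\operatorname{sech}(6x)$. The two integrals tend to $2$ and $12$, so the right side tends to $1/2$. ∎

The moments of $\mathcal B$ are tabulated in [19]. They show that the limit in (a) begins $1+\sqrt{3\pi/2}\,\tau+\frac52\tau^2+\cdots$.

### D. Moments of RGGs in Two or More Dimensions

**Theorem 3.** *Assume (1).*

*(a) Let $d=2$ and $\kappa=k\log k/D$. If $\kappa\to\tau\in[0,\infty)$, then $R_k\to e^{2\tau}$. If $\kappa\to\infty$ and $k=o(D)$, then $\log R_k\sim2\kappa$.*

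*(b) Let $d\ge3$ and $k/D\to\tau\in[0,\infty)$. If $\tau<t_d$, then $R_k\to e^{g_\infty\tau}$. If $\tau>t_d$, then $R_k$ grows exponentially in $D$.*

*Proof.* We begin with the shape $\sigma^*=(1,1,2,2,\dots,j,j)$. Write $u_i=k_{2i-1}\ge2$ for its loop lengths, and put $u=\sum u_i$. Then $I=q_{k-u}\prod_iq_{u_i}$.

Suppose that $j\le\log k$ and that all $u_i\le k/\log^2k$. For large $k$, every longest gap then has even index. By symmetry among the even gaps, these terms contribute to $a(\sigma^*)$ exactly

$$\frac kj\sum_{2\le u_1,\dots,u_j\le k/\log^2k}\binom{k-u-1}{j-1}q_{k-u}\prod_iq_{u_i}=q_k\frac{((1+o(1))kg_k)^j}{j!}.\tag{18}$$

The estimate is uniform in $j\le\log k$. It uses $u=o(k)$ and

$$\sum_{k/\log^2k<i\le k}q_i=o(g_k).\tag{19}$$

Now fix $j$. In every term of $a(\sigma^*)$ we have $k-u\ge k/(2j)$, so $q_{k-u}\le C_jq_k$. By (19), the terms omitted from (18) contribute $o(q_k(kg_k)^j)$.

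Any shape other than $\sigma^*$ has $\ell<j$ or $b<j$. Since $h=O(g_k)$, $\gamma=o(g_k)$ and $\theta\to0$, it is also negligible, by (11). Hence

$$T_j\sim\frac{(kg_k/D)^j}{j!}\qquad(j\text{ fixed},\ k\to\infty).\tag{20}$$

(a) Here $g_k\sim2\log k$, and $k=o(D)$ in both cases. By (12),

$$T_j\le\big(C\kappa/j+Ck/D\big)^j.$$

If $\kappa\to\tau$, the claim follows from (20) by dominated convergence.

Suppose that $\kappa\to\infty$, and note that $\kappa=o(\log k)$. Taking $j=\lfloor2\kappa\rfloor$ in (18) gives $T_j\ge e^{(2-o(1))\kappa}$, which is the lower bound.

For a large constant $M$, the terms with $j\ge M\kappa$ sum to at most one. Let $j<M\kappa$. By Lemma 3, the shapes that are not pairings contribute at most $\theta^{1/2}e^{C\kappa}=k^{-1/2+o(1)}$ to $T_j$.

A pairing with $j-i$ loops is determined by its other $i$ pairs, so there are at most $(2j^2)^i/i!$ such pairings. Also,

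$$\|G\|_\infty\le H:=\sum_ie^{-i/k}\|p_i\|_\infty\sim2\log k .$$

By (11), the pairings contribute at most

$$Cj^2\Big(\frac{ekH}{jD}\Big)^je^{Cj^2/H}\le Cj^2\exp\Big(\frac{kH}D+\frac{Cj^2}H\Big)=e^{(2+o(1))\kappa}.$$

Summing over $j<M\kappa$ gives the upper bound.

(b) The case $\tau>t_d$ is Theorem 1(a). Let $0<\tau<t_d$. By (12),

$$T_j\le\big[C\tau\big(1/j+(j/k)^{1/6}\big)\big]^j .$$

Choose $\eta>0$ with $C\tau\eta^{1/6}<1/2$. Dominated convergence and (20) give $\sum_{j\le\eta k}T_j\to e^{g_\infty\tau}$.

To control the other terms, we lower the density slightly. Choose $\varepsilon>0$ with $(1+\varepsilon)\tau<t_d$, and put $D'=D/(1+\varepsilon)$. The volumes $a_j$ do not depend on the density, so

$$\sum_{j>\eta k}T_j\le(1+\varepsilon)^{-\eta k}\,\frac{Z_k(D')}{q_kD'^{\,k-1}} .$$

Since $\Phi((1+\varepsilon)\tau)=0$, the last fraction is $e^{o(D)}$ by Theorem 1(a). The right side therefore tends to zero. ∎

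**Corollary.** *Under (1), $\mathbb E[m_k]\sim D^{k-1}q_k$ if and only if $\kappa\to0$.*

*Proof.* Sufficiency was shown after Lemma 3. Along a subsequence on which $\kappa$ is bounded away from zero, so is $T_1$, by (16) or (20). Since $R_k\ge(1-o(1))(1+T_1)$, the ratio cannot tend to one. ∎

## IV. Application to Virus Spreading

### A. The Spectral Radius in the Connectivity Regime

The function $\Lambda$ that governs the high moments also determines the largest eigenvalue.

**Theorem 4.** *Fix $d$. If $D/\log n\to c\in(0,\infty)$, then $\lambda_{\max}/D\to\Lambda(1/c)$ in probability. For $d\le3$, the limit exceeds one for every $c$.*

*Proof.* The nodes can be coupled, with probability tending to one, between Poisson processes of intensities $(1\pm\varepsilon)D$. The spectral radius is monotone in the node set, and $\Lambda$ is continuous on $(0,\infty)$. So it suffices to treat Poisson nodes on a torus of volume $V$ with $D^{-1}\log V\to1/c$.

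Let $s>1/c$. By Lemma 1 and Markov's inequality,

$$\mathbb P\big(\lambda_{\max}>(1+\varepsilon)^2D\Lambda(s)\big)\le C_\varepsilon Ve^{-(1-\varepsilon)Ds},$$

which tends to zero for small $\varepsilon$.

Now let $s<1/c$. Choose $f$ and $w$ with $\mathcal H(f)\le s$ and $\mathcal E(f,w)>\Lambda(s)-\varepsilon$, and a cube $Q$ as in Lemma 2. The torus contains order $V$ disjoint translates of $Q$. Independently, each has spectral radius at least $D(\Lambda(s)-2\varepsilon)$ with probability at least $e^{-Ds-o(D)}$. With probability tending to one, at least one of them does.

Let $\varepsilon\to0$ and $s\to1/c$ in both bounds. The last assertion follows from (6). ∎

For $d=1$, the ratio $\lambda_{\max}/(nr)$ thus tends to $2\Lambda(1/c)>2$. This corrects the bound $1.9192\,nr$ proposed in [1]. That bound combined a numerical fit with the fixed-order formula at orders polynomial in $n$, whereas the formula already fails at order $(\log n)^{2/3}$.

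### B. Choosing the Connectivity Radius

Suppose that $\delta/(\beta\log n)\to K_0$, and choose

$$r=\Big(\frac{c\log n}{nV^{(d)}}\Big)^{1/d}.$$

By Theorem 4, condition (3) holds with probability tending to one if $c\Lambda(1/c)<K_0$. It fails with probability tending to one if $c\Lambda(1/c)>K_0$. By (5), the function $c\Lambda(1/c)$ is continuous and nondecreasing, so the first inequality is an upper limit on the radius.

## V. Conclusions

Under (1), we have found the exact range of orders in which walks with distinct nodes give the expected spectral moments of an RGG. The first correction is governed by the Brownian excursion area in one dimension, and by short loops in higher dimensions. Longer walks are governed by dense regions, which also determine the spectral radius in the connectivity regime. Two cases remain less precise: $k/D\to t\in(0,t_2]$ for $d=2$, and $k/D\to t_d$ for $d\ge3$. There, our theorems give only $\log R_k=o(D)$.
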